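\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\NCal}{\mathcal{N}}
\newcommand{\RCal}{\mathcal{R}}
\newcommand{\TCal}{\mathcal{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bY}{\bm{Y}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Minimax Dynamic Regret under Unknown Distribution Drift and Polyak-\L{}ojasiewicz Condition}
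\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online stochastic optimization when the data distribution drifts and the expected losses are smooth and satisfy the Polyak-\L{}ojasiewicz (PL) condition. Under persistent gradient noise, the dynamic regret bound of Pun, Farokhi and Shames is at best of order $\sqrt{T(1+W)}$, where $W$ is the cumulative Wasserstein drift, and reaching this order requires knowledge of $W$. We give a method that knows neither the drift nor the PL constant. When the gradients are Lipschitz in the data, its regret is $1+T^{1/3}W^{2/3}$ up to logarithmic factors. More generally, we determine the minimax regret of first-order methods in high dimension, up to logarithmic factors, jointly in the horizon, the initial gap, the drift of the losses, the drift of their gradients, the noise level and the condition number. The lower bound uses a new hard function whose largest and smallest slopes differ only by a logarithmic factor. The same rate holds for regularized problems under the proximal PL condition.
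\end{abstract}

\section{Introduction}
A decision maker who minimizes an expected loss from streaming data faces two sources of error. Sampling noise calls for averaging over many rounds, while changes in the distribution make old samples misleading. The right amount of averaging depends on how much the distribution moves and on when it moves, and neither is usually known. Dynamic regret, the total excess loss over the best decision of each round, measures how well a method handles this conflict.

Pun, Farokhi and Shames~\cite{PFS23} studied the problem for possibly nonconvex losses that are $\beta$-smooth and satisfy the Polyak-\L{}ojasiewicz (PL) condition with constant $\mu$. Let $\eta_t$ bound the Wasserstein distance between the distributions of rounds $t$ and $t+1$. Suppose that the loss is $K$-Lipschitz in the data and that the expected gradient shifts by at most $J(\eta_t)$. Their main result~\cite[Theorem 1]{PFS23} states that online stochastic gradient descent with step size $\gamma<\min\{1/\beta,1/(2\mu)\}$ satisfies
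\begin{equation}\label{eq:pfs}
{\rm Regret}(T)\le\frac{\Delta}{2\mu\zeta}+\frac{K}{\mu\zeta}\sum_{t<T}\eta_t+\frac{1}{4\mu^2\zeta}\sum_{t<T}J(\eta_t)^2+\frac{\gamma\beta}{2\mu}\sum_{t<T}\sigma_t^2,
\end{equation}
where $\zeta=\gamma-\gamma^2\beta/2$, $\Delta$ is the initial gap and $\sigma_t^2$ bounds the variance of the gradient. For constant variance, this bound is at least of order $\sqrt T$ even if the distribution changes only once. Moreover, the best $\gamma$ depends on the drift.

In this paper we find the optimal rate. With $\sigma=\max_t\sigma_t$, write
\begin{equation}\label{eq:params}
\kappa=\frac\beta\mu,\quad S=\frac{\beta\sigma^2}{\mu^2},\quad V=K\sum_{t<T}\eta_t,\quad Q=\frac1\mu\Big(\sum_{t<T}J(\eta_t)\Big)^2,\quad D=\Delta+\min\{V,Q\}.
\end{equation}
We show that, up to logarithmic factors, the minimax regret is
\begin{equation}\label{eq:rate}
\rho=\min\Big\{TD,\ \kappa D+S+\min\big\{(SVT)^{1/2},\,(S^2QT)^{1/3}\big\}\Big\}.
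\end{equation}
The upper bound (Theorem~\ref{thm:upper}) is attained by a method that holds its decision fixed until the recent gradients agree on a descent direction at some time scale. It uses one stochastic gradient per round and does not know $\mu$, $\Delta$, $K$, $J$ or the $\eta_t$. It needs only one of the two drift assumptions behind~\eqref{eq:pfs}, and its guarantee holds with high probability under finite variance. The same run also satisfies~\eqref{eq:pfs} for every $\gamma$ at once, up to a logarithmic factor and without the term in $J$. The analysis carries over to regularized problems (Theorem~\ref{thm:prox}), for which the bound in~\cite{PFS23} is linear in $T$ under constant variance.

The lower bound (Theorem~\ref{thm:lower}) holds in high dimension for all randomized first-order learners, once $\kappa$ exceeds an absolute constant. The difficult point is the dependence of the $T^{1/3}$ term on $\kappa$. An adversary must repeatedly open a gap $\varepsilon$ that takes about $\kappa$ accurate gradients to close, while changing the gradient by only about $\sqrt{\mu\varepsilon}$ at every point. The PL condition permits no smaller change. We achieve it up to logarithmic factors with a new chain function, which is a soft minimum of Euclidean norms.

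\subsection{Related Works}
The closest work is~\cite{PFS23}. Kim, Madden and Dall'Anese~\cite{KMD22} also analyze online gradient and proximal gradient methods under the PL condition, with sub-Weibull gradient errors. Hallak~\cite{Hallak26} uses a gradient-variation budget for nonconvex composite problems, with a regret based on stationarity.

Both exponents of $T$ in~\eqref{eq:rate} are familiar for strongly convex losses. The rate $\sqrt{VT}$ is due to Besbes, Gur and Zeevi~\cite{BGZ15}. Rates of order $T^{1/3}$ under an unknown path length were obtained by Baby and Wang~\cite{BW19,BW22} and by Huang and Wang~\cite{HW23}. See also~\cite{CDH23} for tracking bounds and~\cite{SHW26} for lower bounds under gradient variation. The upper bounds in these works are proved for convex losses, and lower bounds based on isotropic quadratics give only $\sigma^2/\mu$ in place of $S=\kappa\sigma^2/\mu$.

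For a fixed PL function, Yue, Fang and Lin~\cite{YFL23} showed that order $\kappa$ exact gradients are needed to reduce the gap by a constant factor. Masiha, Kiyavash and Thiran~\cite{MKT26} and Ou and Wang~\cite{OW26} recently proved that accuracy $\varepsilon$ requires order $S/\varepsilon$ stochastic gradients. These results involve no drift. To our knowledge, neither an adaptive $T^{1/3}$ bound nor a lower bound that matches in $\kappa$ was known for drifting PL losses.

Several ingredients below are borrowed. Our test combines the norm test for batch sizes~\cite{BCNW12} with the majority rule of median-of-means estimation~\cite{NY83,HS16}. Robust batch gradients are used for fixed PL functions in~\cite{OW26}, and tests over many time scales appear in~\cite{BW19,HW23}. Lemma~\ref{lem:drift} uses the classical bound on the length of a descent path; see~\cite{KNS16}. The lower bound uses independent phases as in~\cite{BGZ15}, and gated chains, random embeddings and Bernoulli noise as in~\cite{CDHS20,ACD+23}.

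\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $(a)_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The type-1 Wasserstein distance is denoted by $\mathfrak M$. An interval is a set of consecutive rounds, and the powers of two are $1,2,4,\ldots$.

\section{Adapting to the Drift under PL Condition}\label{sec:upper}
\subsection{Problem Formulation}
Fix a horizon $T\ge2$, a loss $\LCal$ and distributions $\PP_1,\ldots,\PP_T$. For $\bx\in\R^d$, let
\[
\FCal_t(\bx)=\E_{\bm w\sim\PP_t}\LCal(\bx,\bm w),\qquad \ECal_t(\bx)=\FCal_t(\bx)-\inf\FCal_t .
\]
In round $t$ the learner plays $\bx_t$ and then receives a stochastic gradient $\bg_t$. We call $\ECal_t(\bx_t)$ the gap of round $t$, and set
\[
\Delta=\ECal_1(\bx_1),\qquad {\rm Regret}(T)=\E\sum_{t=1}^T\ECal_t(\bx_t).
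\]

\begin{assumption}[Smoothness and PL Condition]\label{as:pl}
Each $\FCal_t$ is $\beta$-smooth and bounded below. Moreover, $\|\nabla\FCal_t(\bx)\|^2\ge2\mu\ECal_t(\bx)$ for all $\bx\in\R^d$, where $0<\mu\le\beta$.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
Conditionally on the past and on $\bx_t$, the error $\bg_t-\nabla\FCal_t(\bx_t)$ has mean zero and expected squared norm at most a deterministic number $\sigma_t^2$.
\end{assumption}

\begin{assumption}[Distribution Drift]\label{as:drift}
We have $\mathfrak M(\PP_{t+1},\PP_t)\le\eta_t$ for $t<T$, and at least one of the following holds:
\begin{itemize}
\item[(a)] $\LCal(\bx,\cdot)$ is $K$-Lipschitz for every $\bx$;
\item[(b)] $\|\nabla\FCal_{t+1}(\bx)-\nabla\FCal_t(\bx)\|\le J(\eta_t)$ for every $\bx$ and $t<T$, with $J$ increasing.
\end{itemize}
\end{assumption}

We use the quantities in~\eqref{eq:params}. If (a) fails we set $V=\infty$, and if (b) fails we set $Q=\infty$. A term that contains an infinite budget is omitted from any minimum. Both conditions are assumed in~\cite{PFS23}, although (a) already fails for $\LCal(\bx,\bm w)=\|\bx-\bm w\|^2$.

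To describe the method, define the step and its size by
\begin{equation}\label{eq:step}
\TCal(\bx,\by)=\bx-\by/\beta,\qquad \NCal(\bx,\by)=\|\by\|.
\end{equation}
This notation will let us reuse the proofs in Section~\ref{sec:prox}. Fix $\delta\in(0,1/2]$ and put $k=\lceil2\log(T^2/\delta)\rceil\ge5$. A \emph{window of scale $h$}, where $h$ is a power of two, is an interval $B$ of $kh$ rounds. It is divided into $k$ consecutive \emph{groups} of $h$ rounds, and its radius is
\[
r_B=\frac4h\Big(\frac1k\sum_{t\in B}\sigma_t^2\Big)^{1/2}\le\frac{4\sigma}{\sqrt h}.
\]

\begin{definition}[Agreement Test]
Suppose that $\bz$ was played throughout a window $B$, and let $\bY_1,\ldots,\bY_k$ be the averages of $\bg_t$ over its groups. The window \emph{accepts} $\bY\in\{\bY_1,\ldots,\bY_k\}$ if $\NCal(\bz,\bY)\ge8r_B$ and more than $k/2$ indices $l$ satisfy $\|\bY_l-\bY\|\le\NCal(\bz,\bY)/8$.
\end{definition}

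\begin{algorithm}[h]
\caption{Online gradient descent with agreement tests}\label{alg}
\begin{algorithmic}[1]
\State $\tau\gets1$
\For{$t=1,\ldots,T-1$}
\State play $\bx_t$ and receive $\bg_t$
\State test the window $[t-kh+1,t]$ for each power of two $h$ such that $kh$ divides $t-\tau+1$
\If{a tested window accepts some $\bY$ (ties are broken by a fixed rule)}
\State $\bx_{t+1}\gets\TCal(\bx_t,\bY)$ and $\tau\gets t+1$
\Else
\State $\bx_{t+1}\gets\bx_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} needs only $\bx_1$, $\beta$, $k$ and the variance bounds. It stores $O(k\log T)$ vectors. The rounds that share a value of $\tau$ form an \emph{epoch}.

\subsection{Performance Analysis}
The analysis uses only the following properties of~\eqref{eq:step}, which are immediate from the descent lemma and Assumption~\ref{as:pl}:
\begin{gather}
|\NCal(\bx,\by)-\NCal(\bx,\by')|\le\|\by-\by'\|,\qquad \beta\|\TCal(\bx,\by)-\bx\|\le\NCal(\bx,\by),\tag{P1}\label{P1}\\
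\ECal_t(\TCal(\bx,\by))\le\ECal_t(\bx)-\frac{\NCal(\bx,\by)^2}{2\beta}+\langle\nabla\FCal_t(\bx)-\by,\TCal(\bx,\by)-\bx\rangle,\tag{P2}\label{P2}\\
\NCal(\bx,\nabla\FCal_t(\bx))^2\ge2\mu\ECal_t(\bx).\tag{P3}\label{P3}
\end{gather}
Assumptions~\ref{as:pl}--\ref{as:drift} are in force throughout this subsection. For an interval $I$, let $V(I)$ and $P(I)$ be the sums of $K\eta_t$ and of $J(\eta_t)$ over those $t$ with $t,t+1\in I$, and let
\[
\omega(I)=\max_{s,t\in I}\,\sup_{\bx}\|\nabla\FCal_t(\bx)-\nabla\FCal_s(\bx)\|.
\]
We first show that gradient drift controls the square root of the gap, with no loss in $\kappa$.

\begin{lemma}[Drift of the Gap]\label{lem:drift}
We have $\omega(I)\le\min\{P(I),\sqrt{8\beta V(I)}\}$. Moreover, for all $s,t\in I$ and all $\bx$,
\[
|\ECal_t(\bx)-\ECal_s(\bx)|\le2V(I),\qquad \big|\sqrt{\ECal_t(\bx)}-\sqrt{\ECal_s(\bx)}\big|\le\sqrt{8/\mu}\;\omega(I).
\]
\end{lemma}
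\begin{proof}
The triangle inequality gives $\omega(I)\le P(I)$. Let $f=\FCal_t-\FCal_s$. Under Assumption~\ref{as:drift}(a), the definition of $\mathfrak M$ gives $|f|\le V(I)$, and hence $|\ECal_t-\ECal_s|\le2V(I)$. Since $f$ is $2\beta$-smooth, a gradient step from $\bx$ lowers $f$ by at least $\|\nabla f(\bx)\|^2/(4\beta)$. This decrease is at most $2V(I)$, so $\omega(I)^2\le8\beta V(I)$.

For the last claim, let $\bx^0=\bx$ and $\bx^{i+1}=\TCal(\bx^i,\nabla\FCal_t(\bx^i))$. Put $e_i=\ECal_t(\bx^i)$ and $N_i=\NCal(\bx^i,\nabla\FCal_t(\bx^i))$. By \eqref{P2} and \eqref{P3}, $e_i-e_{i+1}\ge N_i^2/(2\beta)\ge e_i/\kappa$. Thus $e_i\to0$, and the sequence stops moving if $e_i=0$. Using also \eqref{P1},
\[
2\sqrt{e_i}\,(\sqrt{e_i}-\sqrt{e_{i+1}})\ge\frac{N_i^2}{2\beta}\ge\frac{\sqrt{2\mu e_i}}2\|\bx^{i+1}-\bx^i\|.
\]
Summing the resulting bounds on the steps gives $\|\bx^i-\bx\|\le\sqrt{8e_0/\mu}$. The function $\ECal_t-\ECal_s$ differs from $f$ by a constant, so it is $\omega(I)$-Lipschitz. Therefore
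\[
e_0-e_i\le\ECal_s(\bx)-\ECal_s(\bx^i)+\omega(I)\|\bx^i-\bx\|\le\ECal_s(\bx)+\omega(I)\sqrt{8e_0/\mu}.
\]
Letting $i\to\infty$ and solving for $\sqrt{e_0}$ yields $\sqrt{e_0}\le\sqrt{\ECal_s(\bx)}+\sqrt{8/\mu}\,\omega(I)$. The roles of $s$ and $t$ are symmetric.
\end{proof}

The noise enters through a single random variable. The \emph{error} of a group is the norm of the average of $\bg_t-\nabla\FCal_t(\bx_t)$ over that group. Let $M$ be the smallest $\lambda\ge0$ such that, in every window $B\subseteq[1,T]$, more than $k/2$ groups have error at most $\lambda r_B$.

\begin{lemma}[Accuracy of the Majority]\label{lem:noise}
For every $\lambda\ge1$, $\Pr(M>\lambda)\le\delta\lambda^{-k}$.
\end{lemma}
\begin{proof}
Fix a window $B$. If $r_B=0$, all its errors vanish almost surely. Otherwise, let $X$ count its groups with error greater than $\lambda r_B$. By orthogonality of martingale differences and Chebyshev's inequality, the conditional probability that a group is counted, given the earlier rounds, is at most the sum of its $\sigma_t^2$ divided by $(h\lambda r_B)^2$. These deterministic bounds add up to $k/(16\lambda^2)$. Successive conditioning gives $\E(8\lambda^2)^X\le e^{k/2}$. Since $e^2<8$,
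\[
\Pr(X\ge k/2)\le\big(e/(8\lambda^2)\big)^{k/2}\le e^{-k/2}\lambda^{-k}.
\]
There are at most $T^2$ windows, and $T^2e^{-k/2}\le\delta$.
\end{proof}

An average of PL functions need not be PL. We therefore relate each outcome of a test to the losses of individual rounds.

\begin{lemma}[Outcomes of a Test]\label{lem:test}
Let $B$ be a window tested during an epoch $I$ in which $\bz$ is played.
\begin{itemize}
\item[(a)] Suppose that $B$ accepts $\bY$, and let $N=\NCal(\bz,\bY)$. Then some $s\in B$ satisfies
\begin{equation}\label{eq:witness}
\ECal_s(\TCal(\bz,\bY))\le\ECal_s(\bz)-\frac{3N^2}{8\beta}+\frac{Mr_BN}{\beta}.
\end{equation}
If $M\le1$, the right side is at most $\ECal_s(\bz)-N^2/(4\beta)$, and $\sqrt{2\mu\ECal_t(\bz)}\le\frac54N+\omega(I)$ for all $t\in I$.
\item[(b)] If $M\le1$ and $B$ accepts no vector, then $\sqrt{2\mu\ECal_t(\bz)}\le17r_B+9\omega(B)$ for all $t\in B$.
\end{itemize}
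\end{lemma}
\begin{proof}
(a) Two strict majorities intersect, so some group $l$ has error at most $Mr_B$ and satisfies $\|\bY_l-\bY\|\le N/8$. The average of $\nabla\FCal_t(\bz)$ over this group is within $N/8+Mr_B$ of $\bY$. Averaging \eqref{P2} over the group and using \eqref{P1} shows that one of its rounds satisfies~\eqref{eq:witness}. If $M\le1$, then $Mr_B\le N/8$. This gives the stated decrease, and also $\|\nabla\FCal_t(\bz)-\bY\|\le N/4+\omega(I)$ for $t\in I$. Now apply \eqref{P1} and \eqref{P3}.

(b) More than $k/2$ groups have error at most $r_B$. Let $i$ be one of them. Every such group $l$ satisfies $\|\bY_l-\bY_i\|\le2r_B+\omega(B)$. As $\bY_i$ is not accepted, $\NCal(\bz,\bY_i)\le16r_B+8\omega(B)$. Since $\|\nabla\FCal_t(\bz)-\bY_i\|\le r_B+\omega(B)$ for $t\in B$, the claim follows from \eqref{P1} and \eqref{P3}.
\end{proof}

Let $I_1,\ldots,I_m$ be the epochs and $\bz_1,\ldots,\bz_m$ their decisions. For $1\le i<m$, let $s_i\in I_i$ and $N_i$ be the round and the size given by Lemma~\ref{lem:test}(a) for the step that ends $I_i$. With $s_0=1$, put
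\[
a_i=\ECal_{s_i}(\bz_{i+1})\quad(0\le i<m),\qquad b_i=\ECal_{s_i}(\bz_i)\quad(1\le i<m).
\]
Thus $a_0=\Delta$, the drift takes $a_{i-1}$ to $b_i$, and a step takes $b_i$ to $a_i$. Lemma~\ref{lem:drift} on the intervals $[s_{i-1},s_i]$ gives
\begin{equation}\label{eq:variation}
\sum_{i}|b_i-a_{i-1}|\le2V,\qquad\sum_{i}\big|\sqrt{b_i}-\sqrt{a_{i-1}}\big|\le\sqrt{8Q}.
\end{equation}
If $M\le1$, then $a_i\le b_i-N_i^2/(4\beta)$. Telescoping, with $[s_{i-1},t]$ as the last interval when $t\in I_i$, we obtain in this case
\begin{equation}\label{eq:stable}
\sum_{i<m}N_i^2\le4\beta(\Delta+2V),\qquad \ECal_t(\bx_t)\le\min\big\{\Delta+2V,(\sqrt\Delta+\sqrt{8Q})^2\big\}\le9D .
\end{equation}

Given a scale $h$, cut every epoch from its start into \emph{pieces} of $kh$ rounds, the final piece being possibly shorter. Every non-final piece is a window that was tested and accepted no vector. The next lemma chooses $h$ separately for each level of the gap.

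\begin{lemma}[Time Spent at Each Level]\label{lem:level}
Let $M\le1$, $a>0$ and $\nu_a=\min\{V/a,\sqrt{Q/a}\}$. Then
\[
\#\{t:a<\ECal_t(\bx_t)\le2a\}\lesssim k\,(\kappa+S/a)(1+\nu_a).
\]
\end{lemma}
\begin{proof}
Call a round \emph{marked} if its gap lies in $(a,2a]$, and call an interval $I$ \emph{rough} if $\omega(I)>\sqrt{\mu a}/18$. By Lemma~\ref{lem:drift}, a family of disjoint rough intervals has at most $\min\{18\sqrt{Q/a},\,8\cdot18^2\kappa V/a\}\lesssim\kappa\nu_a$ members.

Let $h$ be the smallest power of two with $h\ge136^2\sigma^2/(\mu a)$, so that $17r_B\le\sqrt{\mu a}/2$ at this scale. By Lemma~\ref{lem:test}(b), a non-final piece that contains a marked round is rough. There are at most $C\kappa\nu_a$ such pieces.

It remains to count the epochs that contain a marked round, since each has one final piece. At most $C\kappa\nu_a$ of them are rough, and one may be $I_m$. Let $I_i$ be any other. Lemmas~\ref{lem:drift} and~\ref{lem:test}(a) give
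\[
\sqrt{b_i}\le\Big(\sqrt2+\frac{\sqrt8}{18}\Big)\sqrt a\le2\sqrt a,\qquad N_i\ge\frac45\Big(\sqrt2-\frac1{18}\Big)\sqrt{\mu a}\ge\sqrt{\mu a}.
\]
Hence $\psi(u)=\min\{u,4a\}$ satisfies $\psi(b_i)-\psi(a_i)\ge a/(4\kappa)$ for these epochs. The same difference is nonnegative for every $i<m$. Since $|\psi(u)-\psi(u')|\le\min\{|u-u'|,4\sqrt a\,|\sqrt u-\sqrt{u'}|\}$, \eqref{eq:variation} implies
\[
\sum_{1\le i<m}\big(\psi(b_i)-\psi(a_i)\big)\le\psi(a_0)+\sum_{1\le i<m}\big(\psi(b_i)-\psi(a_{i-1})\big)\le4a+\min\{2V,4\sqrt{8Qa}\}\lesssim a(1+\nu_a).
\]
Altogether, the marked rounds lie in at most $C\kappa(1+\nu_a)$ pieces. Each piece has at most $kh\lesssim k(1+\sigma^2/(\mu a))$ rounds, and $\kappa\sigma^2/\mu=S$.
\end{proof}

Summing over the levels gives the main upper bound.

\begin{theorem}[Adaptive Regret Bound]\label{thm:upper}
Under Assumptions~\ref{as:pl}--\ref{as:drift}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
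\begin{equation}\label{eq:main}
\sum_{t=1}^T\ECal_t(\bx_t)\lesssim\min\Big\{TD,\ k(\kappa D+S)\log T+\min\big\{(kSVT)^{1/2},(k^2S^2QT)^{1/3}\big\}\Big\}
\end{equation}
and, simultaneously for all $\gamma\in(0,1/\beta]$,
\begin{equation}\label{eq:allsteps}
\sum_{t=1}^T\ECal_t(\bx_t)\lesssim\frac{k(\Delta+V)}{\mu\gamma}+\frac{\gamma\beta}{\mu}\sum_{t<T}\sigma_t^2 .
\end{equation}
If $\delta=T^{-3}$, then $k\lesssim\log T$, and both bounds hold for ${\rm Regret}(T)$ after $\sigma^2/\beta$ is added to their right sides.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:noise}, $M\le1$ with probability at least $1-\delta$. We first work on this event. The bound $9TD$ follows from~\eqref{eq:stable}, and it settles~\eqref{eq:main} if $D=0$. Otherwise, let
\[
\varepsilon=\max\Big\{D/T,\ \min\big\{(kSV/T)^{1/2},(k^2S^2Q/T^2)^{1/3}\big\}\Big\},
\]
so that $kS\nu_\varepsilon\le\varepsilon T$. Apply Lemma~\ref{lem:level} to the levels $a=2^j\varepsilon<9D$ with $j\ge0$. There are at most $C\log T$ of them. They satisfy $a\nu_a=\min\{V,\sqrt{Qa}\}\le3D$ and $\sum_a\nu_a\lesssim\nu_\varepsilon$. Therefore
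\[
\sum_t\ECal_t(\bx_t)\lesssim\varepsilon T+k\sum_a(\kappa a+S)(1+\nu_a)\lesssim\varepsilon T+k(\kappa D+S)\log T,
\]
which proves~\eqref{eq:main}.

For~\eqref{eq:allsteps}, use the pieces of the scale $h$ with $1\le\beta\gamma h<2$. By Lemmas~\ref{lem:drift} and~\ref{lem:test}(b), the non-final pieces $B$ contribute at most
\[
\frac{Ckh}{\mu}\sum_B\big(r_B^2+\omega(B)^2\big)\lesssim\frac1{\mu h}\sum_{t<T}\sigma_t^2+kh\kappa V.
\]
By Lemma~\ref{lem:test}(a) and~\eqref{eq:stable}, the final pieces contribute at most
\[
\frac{Ckh}\mu\sum_{i<m}\big(N_i^2+\omega(I_i)^2\big)+kh(\Delta+2V)\lesssim kh\kappa(\Delta+V).
\]
Adding the two estimates proves~\eqref{eq:allsteps}.

Finally, consider an arbitrary value of $M$. Maximizing over $N$ in~\eqref{eq:witness} and using $r_B\le4\sigma$ gives $a_i\le b_i+11M^2\sigma^2/\beta$. There are fewer than $T$ steps, so the telescoping behind~\eqref{eq:stable} now yields $\ECal_t(\bx_t)\lesssim D+T^2M^2\sigma^2/\beta$. By Lemma~\ref{lem:noise},
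\[
\E\big[M^2\bm1_{\{M>1\}}\big]\le\delta+\int_1^\infty2\delta\lambda^{1-k}\,d\lambda\le2\delta .
\]
For $\delta=T^{-3}$, the event $M>1$ therefore adds at most $C(D/T^2+\sigma^2/\beta)$ to the regret. The first term is absorbed by either bound.
\end{proof}

\begin{remark}
Since $\zeta\le\gamma$, the right side of~\eqref{eq:allsteps} is at most $2k$ times that of~\eqref{eq:pfs}. Thus adaptation costs at most a logarithmic factor relative to the best tuning of~\eqref{eq:pfs}, and the gain can be polynomial. Indeed, for $\sigma_t\equiv\sigma$, the right side of~\eqref{eq:pfs} is at least $\sqrt{S(\Delta+2V)(T-1)}$ for every $\gamma$. Suppose that the assumptions of~\cite{PFS23} hold with $J$ linear, as in~\cite[Remark 1]{PFS23}, and let $W=\sum_t\eta_t\le T$. With the other parameters fixed, Theorem~\ref{thm:upper} replaces $\sqrt{T(1+W)}$ by $1+T^{1/3}W^{2/3}$, up to logarithmic factors.
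\end{remark}

\section{Adapting to the Drift under Proximal PL Condition}\label{sec:prox}
\subsection{Problem Formulation}
Let $\RCal\colon\R^d\to\R\cup\{\infty\}$ be proper, closed and convex, so that constraints are allowed. In this section the objective is $\GCal_t=\FCal_t+\RCal$, the gap is $\ECal_t=\GCal_t-\inf\GCal_t$, and all decisions, including $\bx_1$, lie in ${\rm dom}\,\RCal$. We replace~\eqref{eq:step} by
\begin{equation}\label{eq:proxstep}
\TCal(\bx,\by)=\arg\min_{\bu}m_{\bx,\by}(\bu),\qquad\NCal(\bx,\by)=\Big(-2\beta\min_{\bu}m_{\bx,\by}(\bu)\Big)^{1/2},
\end{equation}
where $m_{\bx,\by}(\bu)=\langle\by,\bu-\bx\rangle+\frac\beta2\|\bu-\bx\|^2+\RCal(\bu)-\RCal(\bx)$. The condition of~\cite{KNS16}, also used in~\cite{PFS23}, then reads as follows.

\begin{assumption}[Smoothness and Proximal PL Condition]\label{as:prox}
Each $\FCal_t$ is $\beta$-smooth on $\R^d$ and each $\GCal_t$ is bounded below. Moreover, $\NCal(\bx,\nabla\FCal_t(\bx))^2\ge2\mu\ECal_t(\bx)$ on ${\rm dom}\,\RCal$, where $0<\mu\le\beta$.
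\end{assumption}

\subsection{Performance Analysis}
\begin{theorem}[Regret Bound with a Regularizer]\label{thm:prox}
Under Assumptions~\ref{as:noise}--\ref{as:prox}, Algorithm~\ref{alg} with~\eqref{eq:proxstep} satisfies all the conclusions of Theorem~\ref{thm:upper}.
\end{theorem}
\begin{proof}
Since $\GCal_t-\GCal_s=\FCal_t-\FCal_s$ on ${\rm dom}\,\RCal$, the proofs in Section~\ref{sec:upper} apply once \eqref{P1}--\eqref{P3} are verified. Property \eqref{P3} is Assumption~\ref{as:prox}, and \eqref{P2} is the descent lemma for $\FCal_t$. For \eqref{P1}, write $\bx^+=\TCal(\bx,\by)$ and $N=\NCal(\bx,\by)$. Strong convexity gives
\[
m_{\bx,\by}(\bu)\ge-\frac{N^2}{2\beta}+\frac\beta2\|\bu-\bx^+\|^2 .
\]
Taking $\bu=\bx$ shows that $\beta\|\bx^+-\bx\|\le N$. With $r=\|\by'-\by\|$, it follows that
\[
m_{\bx,\by'}(\bu)\ge-\frac{N^2}{2\beta}+\frac\beta2\|\bu-\bx^+\|^2-r\|\bu-\bx^+\|-\frac{rN}\beta\ge-\frac{(N+r)^2}{2\beta}.
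\]
Hence $\NCal(\bx,\by')\le N+r$, and symmetry completes the proof.
\end{proof}

\begin{remark}
The bound in~\cite[Theorem 2]{PFS23} contains $\sum_t\sigma_t^2/(4\mu)$ for every step size. Theorem~\ref{thm:prox} removes this linear term for every convex regularizer. It does so by changing the method, so it does not settle the question in~\cite[Remark 7]{PFS23} about plain stochastic proximal gradient descent.
\end{remark}

\section{Regret Lower Bound under PL Condition}\label{sec:lower}
\subsection{Problem Formulation}
We return to $\RCal=0$. Fix $T,d,\beta,\mu$, numbers $\sigma,\Delta\ge0$, and budgets $V,Q\in[0,\infty]$ that are not both infinite. Define $\kappa$, $S$, $D$ and $\rho$ from them as in~\eqref{eq:params} and~\eqref{eq:rate}. An \emph{instance} consists of a loss and distributions with bounded supports. One independent sample $\bm w_t\sim\PP_t$ is drawn per round, and $\bg_t=\nabla_{\bx}\LCal(\bx_t,\bm w_t)$. We require Assumptions~\ref{as:pl} and~\ref{as:noise} with $\sigma_t\equiv\sigma$, both parts of Assumption~\ref{as:drift}, and
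\[
\ECal_1(\bm0)\le\Delta,\qquad K\sum_{t<T}\eta_t\le V,\qquad\frac1\mu\Big(\sum_{t<T}J(\eta_t)\Big)^2\le Q .
\]
A \emph{first-order learner} is any measurable, possibly randomized rule that chooses $\bx_t$ from the fixed parameters and the earlier observations. After round $t$ it observes $\bm w_t$, $\LCal(\bx_t,\bm w_t)$, $\bg_t$ and the exact value $\FCal_t(\bx_t)$. It has no other access to $\LCal$.

\subsection{A Chain with Nearly Constant Slope}
A chain is a function whose gradient reveals one new coordinate at a time. The usual chains are sums of $n$ link terms~\cite{CDHS20,YFL23}, and their gradient can be $\sqrt n$ times that of a single link. With $n$ of order $\kappa$, this would lose a factor $\kappa^{1/3}$ in the $T^{1/3}$ term. The following chain reduces the ratio to $O(\sqrt{\log n})$.

Let $n$ be a positive multiple of $3$ and $\ell=\lceil\log_2(8n)\rceil$. Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\by\in\R^n$, with the convention $y_0=2$, define $\bz\in\R^n$ by
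\[
z_j=\big(y_j-1+4\Gamma(y_{j-1})\big)_+ .
\]
For $0\le i\le n$, let $\bz^{(i)}$ be $\bz$ with its first $i$ coordinates set to zero. Put
\begin{gather*}
r_i=\sqrt{1+\|\bz^{(i)}\|^2},\qquad q_i=6i+r_i,\qquad\Psi=-\log\sum_{i=0}^ne^{-q_i},\\
\Pi=\Big(1+\sum_{j=1}^n(-1-y_j)_+^2\Big)^{1/2},\qquad\Phi=3n-\Psi+\Pi .
\end{gather*}
The soft minimum $\Psi$ measures progress along the chain, and $\Pi$ penalizes negative coordinates.

\begin{lemma}[Properties of the Chain]\label{lem:chain}
The following statements hold.
\begin{itemize}
\item[(a)] $\Phi$ is $C$-Lipschitz and $C$-smooth. Also, $\Phi(\by)\le4n+\|\by\|$ and $\Phi(0,\ldots,0,7n)\le0$.
\item[(b)] If $0\le i<n$ and $|y_j|\le1$ for all $j>i$, then $\Phi(\by)\ge3n-6(i+1)$ and $\partial_j\Phi(\by)=0$ for all $j>i+1$.
\item[(c)] If $\Phi(\by)>0$, then $\|\nabla\Phi(\by)\|\ge1/(8\sqrt\ell)$ and $\langle\nabla\Phi(\by),\by\rangle\ge-Cn$.
\end{itemize}
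\end{lemma}
\begin{proof}
The weights $\pi_i=e^{\Psi-q_i}$ sum to one. Let $\bv=\sum_i\pi_i\bz^{(i)}/r_i$ and $v_{n+1}=0$. Then $\bv\ge0$, $\|\bv\|\le1$, and
\begin{equation}\label{eq:grad}
-\partial_j\Phi=v_j+4\Gamma'(y_j)v_{j+1}+(-1-y_j)_+/\Pi .
\end{equation}
The first two terms form $\partial_j\Psi$, and all three terms are nonnegative.

(a) The map $\by\mapsto(y_j-1+4\Gamma(y_{j-1}))_j$ has a bidiagonal Jacobian, which is bounded and Lipschitz in operator norm with absolute constants. In any dimension, $\bu\mapsto\sqrt{1+\|\bu_+\|^2}$ is $1$-Lipschitz and $1$-smooth. Hence $\Pi$ and all $q_i$ are $C$-Lipschitz and $C$-smooth. The same holds for $\Psi$, because $\nabla\Psi=\sum_i\pi_i\nabla q_i$ and $\sum_i\|\nabla\pi_i\|=\sum_i\pi_i\|\nabla\Psi-\nabla q_i\|\le C$.

Since $q_i\ge6i+1$, we have $\Psi\ge0$. Together with $\Pi\le1+\|\by\|$, this gives the upper bound on $\Phi$. At $(0,\ldots,0,7n)$ we have $\Pi=1$ and $q_i\ge6n$ for all $i$. Thus $\Psi\ge6n-\log(n+1)\ge5n$ and $\Phi\le0$.

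(b) Here $z_j=0$, and hence $v_j=0$, for $j>i+1$. The claim on the derivatives follows from~\eqref{eq:grad}. Also, $\Psi\le q_{i+1}=6(i+1)+1$ and $\Pi\ge1$.

(c) If some $y_j\le-2$, then~\eqref{eq:grad} gives $\|\nabla\Phi\|\ge\|\nabla\Pi\|\ge1/\sqrt2$. Suppose that all $y_j>-2$. Then $y_{j-1}\ge2$ implies $z_j\ge1$. In particular $z_1\ge1$, so there is a largest $m$ with $z_m\ge1$. We claim that
\begin{equation}\label{eq:mass}
\sum_{i<m}\pi_i\ge\frac12 .
\end{equation}
If $m=n$, then $\Phi>0$ gives $\Psi<3n+\sqrt{n+1}\le6n$, so $\pi_n=e^{\Psi-6n-1}\le1/e$. Suppose that $m<n$. For $m\le i<n$, the inequality $z_{i+1}<1$ forces $y_i<2$ and thus $z_i\le5$. Also $z_n<1$. For $m\le i\le n$ we therefore have $r_{i-1}\le r_i+5$, which gives $\pi_i\le\pi_{i-1}/e$. Hence $\sum_{i\ge m}\pi_i\le\pi_{m-1}$, and~\eqref{eq:mass} follows in both cases.

Every $i<m$ has $r_i\ge\sqrt2$. Since $\Psi\le q_n=6n+1$, the indices with $r_i>8n$ have total weight at most $\sum_ie^{1-2n-6i}\le1/4$. So the indices with $\sqrt2\le r_i\le8n$ have total weight at least $1/4$. Divide them into $\ell$ classes according to the value of $\lceil\log_2r_i\rceil$, and let $W_1,\ldots,W_\ell$ be the weights of the classes. For $i\le i'$ in the same class,
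\[
\Big\langle\frac{\bz^{(i)}}{r_i},\frac{\bz^{(i')}}{r_{i'}}\Big\rangle=\frac{r_{i'}^2-1}{r_ir_{i'}}\ge\frac{r_{i'}}{2r_i}\ge\frac14 .
\]
All other inner products between these vectors are nonnegative. By~\eqref{eq:grad} and the Cauchy--Schwarz inequality,
\[
\|\nabla\Phi\|^2\ge\|\bv\|^2\ge\frac14\sum_{l=1}^\ell W_l^2\ge\frac1{64\ell}.
\]

For the last claim, let $\by$ be any point with $\Phi(\by)>0$. We have $y_j\le z_j+1$, $\Gamma'(y_j)y_j\le C$ and $\sum_jv_j\le\sqrt n$. Thus $\langle\nabla\Psi,\by\rangle\le\langle\bv,\bz\rangle+C\sqrt n$, where
\[
\langle\bv,\bz\rangle\le\sum_i\pi_ir_i\le\sum_i\pi_iq_i=\Psi-\sum_i\pi_i\log\pi_i\le\Psi+\log(n+1).
\]
Moreover, $\langle\nabla\Pi,\by\rangle\ge(\Pi^2-1)/\Pi\ge\Pi-1$. Since $\Pi-\Psi=\Phi-3n>-3n$, these bounds give $\langle\nabla\Phi,\by\rangle\ge-Cn$.
\end{proof}

We next turn $\Phi$ into a small perturbation of a fixed function. Let $R=C_0n\sqrt\ell$, with $C_0\ge14$ a sufficiently large absolute constant. For $U=(\bu_1,\ldots,\bu_n)\in\R^{d\times n}$, define
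\begin{gather*}
\varphi(a)=\int_0^a\min\{b_+,1\}\,db,\qquad\chi(\bx)=1-\Gamma(\|\bx\|/R-1),\\
f_0(\bx)=\tfrac12(\|\bx\|-R)_+^2,\qquad H_U(\bx)=\chi(\bx)\,\varphi(\Phi(U^\top\bx)),\qquad f_U=f_0+H_U .
\end{gather*}
The cutoff $\chi$ equals $1$ for $\|\bx\|\le2R$ and $0$ for $\|\bx\|\ge3R$. With $\Phi$ and its derivatives evaluated at $U^\top\bx$,
\begin{equation}\label{eq:gradH}
\nabla H_U(\bx)=\varphi(\Phi)\nabla\chi(\bx)+\sum_{j=1}^n\chi(\bx)\varphi'(\Phi)\,\partial_j\Phi\;\bu_j .
\end{equation}
We call $U$ \emph{regular} if $d\ge n$ and all its singular values lie in $[1/2,2]$.

\begin{lemma}[Hard PL Functions]\label{lem:hard}
There is an absolute constant $A\ge1$ such that the following hold for regular $U$.
\begin{itemize}
\item[(a)] $0\le H_U\le An\sqrt\ell$ and $\|\nabla H_U\|\le A$ on $\R^d$.
\item[(b)] Both $f_0$ and $f_U$ are $A$-smooth, have minimum $0$, and satisfy the PL condition on $\R^d$ with constant $1/(An\ell^{3/2})$.
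\item[(c)] If $0\le i<n/3$ and $|\langle\bu_j,\bx\rangle|\le\|\bx\|/(3R)$ for all $j>i$, then $f_U(\bx)\ge n/2$, and the terms of~\eqref{eq:gradH} with $j>i+1$ vanish.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $\|\bx\|\le3R$, Lemma~\ref{lem:chain}(a) gives $\Phi\le7R$, so $0\le H_U\le7R$. The first two derivatives of $\chi$ are bounded by $C/R$ and $C/R^2$, and $\varphi$ is $1$-Lipschitz and $1$-smooth. By the product rule, $H_U$ is $C$-Lipschitz and $C$-smooth, with $C$ independent of $C_0$.

(b) The function $f_0$ is $1$-smooth and $\|\nabla f_0\|^2=2f_0$. The equation $U^\top\bx=(0,\ldots,0,7n)$ has a solution of norm at most $14n\le R$, and $f_U$ vanishes there. It remains to prove the PL condition for $f_U$.

Let $\|\bx\|\le2R$. Then $\nabla H_U=\varphi'(\Phi)U\nabla\Phi$, and $\varphi'(\Phi)=0$ unless $\Phi>0$. For $C_0$ large, Lemma~\ref{lem:chain}(c) gives
\[
\|\nabla H_U\|\ge\frac{\varphi'(\Phi)}{16\sqrt\ell},\qquad\langle\nabla H_U,\bx\rangle\ge-Cn\varphi'(\Phi)\ge-\frac R2\|\nabla H_U\| .
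\]
The vector $\nabla f_0$ is a nonnegative multiple of $\bx$ and vanishes for $\|\bx\|\le R$. Hence $\langle\nabla H_U,\nabla f_0\rangle\ge-\frac12\|\nabla H_U\|\|\nabla f_0\|$. Since $\varphi'(a)^2\ge\varphi(a)/(7R)$ for $a\le7R$,
\[
\|\nabla f_U\|^2\ge\frac12\|\nabla f_0\|^2+\frac12\|\nabla H_U\|^2\ge f_0+\frac{c}{\ell R}H_U\ge\frac{c}{\ell R}f_U .
\]
Now let $\|\bx\|\ge2R$ and put $r=\|\bx\|-R\ge R$. For $C_0$ large, $\|\nabla f_U\|\ge r-C\ge r/2$, while $f_U\le r^2/2+7R\le r^2$. Thus $\|\nabla f_U\|^2\ge f_U/4$.

(c) If $\|\bx\|\le3R$, Lemma~\ref{lem:chain}(b) shows that the terms vanish and that $\Phi\ge n$. Otherwise they vanish because $\chi=0$. Finally, $H_U\ge n-1/2$ if $\|\bx\|\le2R$, and $f_0\ge R^2/2$ otherwise.
\end{proof}

\subsection{Performance Limits}
For $\kappa$ above an absolute constant, let $n$ be the largest multiple of $3$ with $A^2n\ell^{3/2}\le\kappa$. Then $\ell\lesssim\log\kappa$ and $n\gtrsim\kappa/\ell^{3/2}$. Given $\varepsilon>0$, put $s=\sqrt{2A\varepsilon/(\beta n)}$ and write $\tilde f(\bx)=(2\varepsilon/n)f(\bx/s)$ for any function $f$. By Lemma~\ref{lem:hard}, for regular $U$ the functions $\tilde f_0$ and $\tilde f_U$ satisfy Assumption~\ref{as:pl}, and
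\begin{equation}\label{eq:cost}
0\le\tilde H_U\le B_0\coloneqq2A\varepsilon\sqrt\ell,\qquad\|\nabla\tilde H_U\|^2\le B_1^2\coloneqq2A\beta\varepsilon/n\lesssim\mu\varepsilon\ell^{3/2}.
\end{equation}

Let $p=B_1^2/(B_1^2+\sigma^2)$ and let $N\ge1$ be an integer. Draw $U_1,\ldots,U_N$ independently with independent Gaussian entries of mean $0$ and variance $1/d$, and replace any matrix that is not regular by a fixed regular one. Define a loss with scalar data by
\[
\LCal(\bx,0)=\tilde f_0(\bx),\qquad\LCal(\bx,l)=\tilde f_0(\bx)+\tilde H_{U_l}(\bx)/p\quad(l=1,\ldots,N).
\]
Interpolate linearly in $w$ between integers and extend constantly outside $[0,N]$. The rounds will be divided into consecutive \emph{phases}, numbered in increasing order. In phase $l$, the sample equals $l$ with probability $p$ and $0$ otherwise.

Thus $\FCal_t=\tilde f_0$ in phase $0$ and $\FCal_t=\tilde f_{U_l}$ in phase $l\ge1$. The gradient is unbiased, with variance at most $B_1^2(1-p)/p=\sigma^2$. Both parts of Assumption~\ref{as:drift} hold with $K=B_0/p$ and $J(\eta)=2B_1\eta/p$, where $\eta_t=p$ when the phase increases by one and $\eta_t=0$ within a phase. Each change of phase therefore adds $B_0$ to $K\sum_t\eta_t$ and $2B_1$ to $\sum_tJ(\eta_t)$.

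\begin{lemma}[Regret in One Phase]\label{lem:phase}
Let $d\ge C\kappa^3T$ with $C$ large enough. In a phase $l\ge1$ of length $\tau$, the expected regret of any first-order learner, averaged over the matrices, is at least
\[
\frac\varepsilon2\min\Big\{\tau,\frac n{12p}\Big\}\gtrsim\min\Big\{\varepsilon\tau,\ \frac{\kappa\varepsilon}{\ell^{3/2}}+\frac S{\ell^3}\Big\}.
\]
\end{lemma}
\begin{proof}
Condition on the learner's randomness, the history before the phase and the samples within the phase. All of these are independent of the Gaussian matrix $Z=(\bu_1,\ldots,\bu_n)$ from which $U_l$ is obtained. Let $i_t$ be the number of nonzero samples in the phase before round $t$.

Consider a simulated run of the phase in which the observations are computed with $Z$ in place of $U_l$, and the sum in~\eqref{eq:gradH} is restricted to $j\le i_t+1$. In this run the observation of round $t$ is determined by $\bx_t$, by $Z^\top\bx_t$ and, if $w_t\ne0$, by the columns $\bu_j$ with $j\le i_t+1$.

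Fix $j$ and condition also on the other columns. As long as $i_t<j$, the decision $\bx_t$ depends on $\bu_j$ only through the inner products of $\bu_j$ with earlier decisions of the phase. Apply the Gram--Schmidt process to these decisions. Each new unit vector is determined by the coordinates of $\bu_j$ along the previous ones, so the coordinate of $\bu_j$ along it is conditionally Gaussian with mean $0$ and variance $1/d$. The projection of $\bu_j$ onto ${\rm span}\{\bx_t:i_t<j\}$ therefore has expected squared norm at most $T/d$. Its norm exceeds $1/(3R)$ with probability at most $9R^2T/d$.

The expected squared Frobenius norm of $Z^\top Z-I$ is $n(n+1)/d$, so $Z$ fails to be regular with probability at most $4n(n+1)/d$. Since $nR^2\lesssim\kappa^3$, a union bound shows that, with probability at least $3/4$, the matrix $Z$ is regular and the simulated run satisfies
\[
|\langle\bu_j,\bx_t\rangle|\le\|\bx_t\|/(3R)\qquad\text{for all $t$ in the phase and all $j>i_t$}.
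\]
This condition is unchanged when $\bx_t$ is replaced by $\bx_t/s$. On this event, Lemma~\ref{lem:hard}(c) and induction show that the true and simulated runs agree while $i_t<n/3$, and that each such round has gap at least $\varepsilon$.

Let $\tau_0=\min\{\tau,\lceil n/(12p)\rceil\}$. The first $\tau_0-1$ rounds of the phase contain at most $n/12$ nonzero samples in expectation, hence fewer than $n/3$ with probability at least $3/4$. So with probability at least $1/2$, the first $\tau_0$ rounds all have gap at least $\varepsilon$. The second bound follows from $\varepsilon n/p=\varepsilon n+n^2\sigma^2/(2A\beta)$ and $S=\kappa^2\sigma^2/\beta$.
\end{proof}

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
There are absolute constants $c,C,\kappa_0>0$ with the following property. If $\kappa\ge\kappa_0$, $T\ge2$ and $d\ge C\kappa^3T$, then for every first-order learner there is an instance on which
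\[
{\rm Regret}(T)\ge c\,\rho/\log^3\kappa .
\]
\end{theorem}
\begin{proof}
Let $\mathfrak R$ be the supremum of the learner's regret over all instances. It is at least any average over instances.

First let all rounds belong to phase $1$, and take $\varepsilon=\Delta/(2A\sqrt\ell)$. There is no drift, and $\ECal_1(\bm0)\le B_0=\Delta$. Lemma~\ref{lem:phase} gives
\begin{equation}\label{eq:lb1}
\ell^3\mathfrak R\gtrsim\min\{T\Delta,\kappa\Delta+S\}.
\end{equation}
Next let $1\le N<T$. Assign round $1$ to phase $0$, so that $\ECal_1(\bm0)=0$. Divide the other rounds into $N$ phases of length at least $\lfloor(T-1)/N\rfloor\ge T/(4N)$. Put $\varepsilon_N=\min\{V/N,Q/N^2\}$ and $\varepsilon=c\,\varepsilon_N/\ell^{3/2}$. For $c$ small, \eqref{eq:cost} gives $NB_0\le V$ and $(2NB_1)^2/\mu\le Q$. Summing Lemma~\ref{lem:phase} over the phases yields
\begin{equation}\label{eq:lb2}
\ell^3\mathfrak R\gtrsim\min\{T\varepsilon_N,\ N(\kappa\varepsilon_N+S)\}.
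\end{equation}
Each of these two bounds is trivial if its $\varepsilon$ is zero. One of $\Delta$ and $\varepsilon_1$ is at least $D/2$, so~\eqref{eq:lb1} and~\eqref{eq:lb2} with $N=1$ imply
\begin{equation}\label{eq:lb3}
\ell^3\mathfrak R\gtrsim\min\{TD,\kappa D+S\}.
\end{equation}
This proves the theorem if $S=0$. Otherwise, let
\[
N_*=\min\{(VT/S)^{1/2},(QT/S)^{1/3}\},\qquad\text{so that}\qquad\rho=\min\{TD,\kappa D+S+N_*S\}.
\]
If $N_*<1$, then $N_*S\le S$. If $N_*\ge T$, then $V\ge N_*^2S/T\ge N_*S$ and $Q\ge N_*^3S/T\ge N_*S$, so $N_*S\le D$. In both cases~\eqref{eq:lb3} suffices. If $1\le N_*<T$, take $N=\lfloor N_*\rfloor$. Then $T\varepsilon_N\ge NS$, and~\eqref{eq:lb2} gives $\ell^3\mathfrak R\gtrsim N_*S$. Adding this to~\eqref{eq:lb3} completes the proof.
\end{proof}

\begin{corollary}[Minimax Regret]
Under the conditions of Theorem~\ref{thm:lower},
\[
\frac{c\,\rho}{\log^3\kappa}\le\inf_{\text{\rm learners}}\ \sup_{\text{\rm instances}}{\rm Regret}(T)\le C\rho\log^2T .
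\]
\end{corollary}
\begin{proof}
Only the upper bound remains. Playing $\bm0$ in every round costs at most $9TD$ by Lemma~\ref{lem:drift}. Theorem~\ref{thm:upper} with $\bx_1=\bm0$ and $\delta=T^{-3}$ gives the other branch of $\rho$, since $\sigma^2/\beta\le S$.
\end{proof}

\begin{remark}
The hard instances use scalar data, distributions on at most two points, and a linear $J$. The rate is therefore optimal even when both drift assumptions of~\cite{PFS23} hold. Since $\RCal=0$ is allowed in Section~\ref{sec:prox}, the rate is also optimal over the class of regularized problems.
\end{remark}

\section{Conclusion}
We determined, up to logarithmic factors, the minimax dynamic regret of first-order learners for smooth PL losses under distribution drift. One method attains it without knowing the drift or the PL constant, with or without a convex regularizer. Three questions remain open. The powers of the logarithms in our two bounds do not match. The lower bound needs high dimension and black-box access to the loss, so a better dependence on $\kappa$ may be possible in fixed dimension or for a known loss. Finally, we assumed the PL condition on the whole domain, and a local version would be needed for the Conditional Value-at-Risk application of~\cite{PFS23}.

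\end{document}
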